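# Good prophets need only look a little ahead

Claude

*Autonomous unpublished manuscript*

We consider online decision-making with exchangeable actions. Arrivals come from an unknown distribution, and the horizon $T$ is announced only about $T^{1/2+\epsilon}$ periods before it ends. Banerjee and Freund (2025) proved that the expected loss against the hindsight optimum can be bounded independently of $T$. We give a short, self-contained proof of their theorem in its full generality. The algorithm is one deterministic rule: plan for a horizon slightly longer than the elapsed time, and play the action that lags furthest behind the plan. Beyond the Lipschitz properties that define the theorem's parameters, the analysis needs one pathwise lemma and one application of Hoeffding's inequality. The resulting constant is explicit.

## 1 INTRODUCTION

This paper concerns online problems with three properties:

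(i) *Unknown arrival law*: one of finitely many types arrives in each period, drawn i.i.d. from a distribution the controller is not told.

(ii) *Count-based objective*: each arrival needs an irrevocable action, and the cost is determined by how often each action was used for each type.

(iii) *Late notice*: the controller learns the number of periods only shortly before the last one.

Bin packing, network revenue management and payment routing all fit this description. The main theorem of Banerjee and Freund (2025) says that a notice of $T^{1/2+\epsilon}$ periods suffices for *uniform loss*, meaning an expected gap to the hindsight optimum that does not grow with $T$. Our comparisons and statement numbers refer to the manuscript version of their paper, where this is Theorem 2.2.

Their algorithm has two phases. Before the announcement, it randomizes according to a thresholded empirical linear program. Afterwards, it spends action budgets built from lower confidence bounds, and re-solves when they run out. The analysis relates four families of linear programs through five lemmas, and requires several cutoffs beyond which the horizon is large enough. We simplify this as follows.

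*One rule for all periods.* In period $t$ the controller can always compute
$$H_t=\min\{T,\ t+t^{1/2+\epsilon}\},$$
because the absence of an announcement shows that the second term is the smaller. Our algorithm computes an optimal plan for $H_t$ arrivals in the proportions seen so far. It then plays the action whose count is furthest below that plan. The plan ignores past decisions, and there is no randomization, thresholding or budgeting.

**Example 1.1.** Suppose arrivals are worth 1 or 2 with equal probability, and half of them may be accepted. Sampling noise often makes the empirical plan accept on the order of $\sqrt t$ low-value arrivals, which is why the original algorithm needs thresholds. A plan for $H_t$ periods also contains on the order of $H_t-t$ rejections of this type that have not yet been made. These outweigh the noise, so our rule rejects.

*One benchmark for all periods.* We compare every decision with the same hindsight-optimal solution. Except in rare periods, the chosen action lags the plan by at least as much as the plan exceeds that solution. The algorithm therefore almost never overuses an action. We do not need to follow how the hindsight problem changes as decisions accumulate.

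*An explicit constant.* Our bound is one formula, valid for every $T$ and every admissible distribution. The original argument uses a cutoff ($T_0$ in its Lemma 3.4) that depends on the smallest positive entry of the fluid solution. No such quantity appears here.

### 1.1 Related Work

The model and the theorem are due to Banerjee and Freund (2025). So is the insight that advance notice creates a buffer large enough to absorb estimation error. Our contribution is the rule based on $H_t$ and its analysis.

*Uniform loss with a known horizon.* Arlotto and Gurvich (2019) obtained uniform loss for the multisecretary problem. Vera and Banerjee (2021) extended it to packing and matching through compensated coupling. From these works we take the principle that the action with the largest planned remaining use is robust to forecast errors. Li, Wang and Zhang (2024) and Li and Zhang (2026) treat unknown distributions while solving few or no linear programs. Like us, the latter work at a scale given by the distance to the nearer end of the horizon, and count the periods in which the forecast misses the future proportions. All of these policies are given $T$ at the start.

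*Tracking.* Serving whoever is furthest behind a quota is a classical idea in apportionment; see Tijdeman (1980) for the sequential problem. The closest relative of our rule is D-Tracking, which Garivier and Kaufmann (2016) use for best-arm identification. It plays the largest gap between $t$ times the estimated optimal proportions and the current counts. We replace the multiplier $t$ by $H_t$.

*Sensitivity.* It is classical that solutions of linear programs are Lipschitz in the right-hand side (Mangasarian and Shiau 1987) and can be selected piecewise linearly (Walkup and Wets 1969). Appendix A.1 proves the version we need, so Hoeffding's inequality is the only result we import beyond the basics of linear programming.

## 2 PRELIMINARIES

We use the model of Banerjee and Freund (2025).

*Periods, arrivals, and types.* In each period $t=1,\dots,T$, a type $\theta_t$ is drawn i.i.d. from an unknown distribution $p$ on a set $\Theta$ of size $k$. Let $N_\theta(t)$ count the arrivals of type $\theta$ in periods $1,\dots,t$, and let $q^t=N(t)/t$ be the empirical distribution.

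**Assumption 1 (Thickness).** *There is $\beta>0$ with $p_\theta\ge\beta$ for all $\theta$.*

In particular, $k\le 1/\beta$.

*Actions.* After seeing $\theta_t$, the controller picks one of $\ell$ actions. Let $x_{\theta j}(t)$ count the uses of action $j$ for type $\theta$ in periods $1,\dots,t$. Then $x(t)\in X(N(t))$, where for any real vector $N\ge0$ we set
$$X(N)=\Big\{x\in\mathbb R_{\ge0}^{k\ell}:\ \sum_j x_{\theta j}=N_\theta\ \text{ for all }\theta\Big\}.$$

*Objective function.* The cost of $x\in X(N)$ is
$$f_N(x)=c_1\cdot x+\min\{c_2\cdot z:\ z\ge0,\ Ax-Dz\le |N|_1B\}.$$
The matrix $D$ is nonnegative and has no zero row. We take $c_2\ge0$, since otherwise the cost is identically $-\infty$. The objective enters the theorem through two constants.

**Proposition 1.** *There are constants $\lambda,\delta$, and a map $\pi$ assigning a point $\pi(q)\in X(q)$ to each distribution $q$ on $\Theta$, such that:*

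*(i) $|f_N(x)-f_N(x')|\le\lambda|x-x'|_1$ for all $N$ and all $x,x'\in X(N)$;*

*(ii) $h\pi(q)$ minimizes $f_{hq}$ over $X(hq)$ for all $h>0$, and $|\pi(q)-\pi(q')|_\infty\le\delta|q-q'|_\infty$ for all $q,q'$.*

The *plan* $\pi(q)$ is the lexicographically first optimal solution. Appendix A.1 proves the proposition, and checks that $\lambda$ and $\delta$ may be taken to be the constants in the original theorem.

*Time horizon.* The horizon is unknown and exogenous. If it is random, we condition on it. Write $g(t)=t^{1/2+\epsilon}$, where $\epsilon>0$ is known.

**Assumption 2 (Heads-up).** *The controller is told $T$ at an unknown time $\hat T\ge0$ that satisfies $T-\hat T>g(T)$.*

This forces $\epsilon<1/2$. Thus $g$ is increasing, and $g(t)\le t$ for $t\ge1$.

*Performance benchmark.* The loss of an algorithm is
$$\mathcal L=\mathbb E\Big[f_{N(T)}(x(T))-\min_{x\in X(N(T))}f_{N(T)}(x)\Big].$$

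**Theorem 2.1** (Banerjee and Freund's theorem, with an explicit constant). *Let $\gamma=\beta/(1+4\ell\delta)$. Under Assumptions 1 and 2, Algorithm 1 satisfies, for every $T$,*
$$\mathcal L\ \le\ M(\beta,\lambda,\delta,\epsilon,\ell):=\frac{2\lambda}{\beta}\Big(\ell+1+8\sum_{m=1}^\infty e^{-2\gamma^2m^{2\epsilon}}\Big)<\infty .$$

## 3 ALGORITHMIC FRAMEWORK

We first give the algorithm, then state the lemma behind it and deduce the theorem. The lemma is proved in Appendix A.2.

### 3.1 Planning a little ahead

A prophet would aim for the counts
$$x^*=T\pi(q^T),$$
which are optimal in hindsight by Proposition 1(ii). The controller replaces $q^T$ by $q^t$, and replaces $T$ by
$$H_t=\min\{T,\ t+g(t)\}.$$
This quantity is available online. If $t\le\hat T$, then $t+g(t)\le\hat T+g(T)<T$, so $H_t=t+g(t)$. If $t>\hat T$, then $T$ is known.

> **ALGORITHM 1.** In period $t$, observe $\theta=\theta_t$ and play any action $j$ that maximizes the *deficit*
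> $$H_t\,\pi_{\theta j}(q^t)-x_{\theta j}(t-1).$$

The algorithm does not need to know $p$, $\beta$, $\lambda$ or $\delta$.

### 3.2 Typical periods

For $t<T$, define
$$m_t=\min\{t,\ T-t\},\qquad r^t=\frac{N(T)-N(t)}{T-t}.$$
The past proportions $q^t$ and the future proportions $r^t$ each average at least $m_t$ arrivals. Call a period $t<T$ *typical* if
$$|q^t-p|_\infty\le\gamma\,\frac{g(m_t)}{m_t}\qquad\text{and}\qquad|r^t-p|_\infty\le\gamma\,\frac{g(m_t)}{m_t}.$$
All other periods, including period $T$, are *atypical*.

In a typical period, looking ahead makes the largest deficit at least $4\delta\gamma g(m_t)$, while the target $H_t\pi(q^t)$ exceeds $x^*$ by at most that amount. This gives the following lemma.

**Lemma 3.1.** *If Algorithm 1 plays action $j$ for type $\theta$ in a typical period $t$, then $x_{\theta j}(t-1)\le x^*_{\theta j}$.*

**Proof of Theorem 2.1.** Let $U$ be the number of atypical periods, and fix a pair $(\theta,j)$. By Lemma 3.1, its count is at most $x^*_{\theta j}+1$ just after its last use in a typical period. All later uses occur in atypical periods; if it has no typical use, then all its uses do. Summing over pairs gives
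$$\sum_{\theta,j}\big(x_{\theta j}(T)-x^*_{\theta j}\big)^+\le k\ell+U.$$
The entries of $x(T)$ and of $x^*$ both sum to $T$, so the left side equals $\frac12|x(T)-x^*|_1$. Proposition 1(i) now yields
$$\mathcal L\le2\lambda\,(k\ell+\mathbb E[U]).\tag{1}$$

By Hoeffding's inequality (Hoeffding 1963), an average of $n$ i.i.d. Bernoulli variables differs from its mean by more than $a\ge0$ with probability at most $2e^{-2na^2}$. Apply this to the $2k$ coordinates of $q^t$ and $r^t$, each of which has $n\ge m_t$. A period $t<T$ is then atypical with probability at most $4k\,e^{-2\gamma^2g(m_t)^2/m_t}$. Each positive integer equals $m_t$ for at most two periods, so
$$\mathbb E[U]\le1+8k\sum_{m=1}^\infty e^{-2\gamma^2g(m)^2/m}.\tag{2}$$
The series converges because $g(m)^2/m=m^{2\epsilon}$. Substituting (2) into (1) and using $1\le k\le1/\beta$ proves the theorem. □

*Extensions.* The derivation of (1) and (2), including Lemma 3.1, holds for any known nondecreasing $g$ with $0\le g(t)\le t$ and $T-\hat T>g(T)$. Take $g(t)=\min\{t,K\sqrt{t\log t}\}$ for a known $K\ge1/\gamma$. The $m$-th term of the series in (2) is then at most $e^{-2\gamma^2m}+m^{-2}$. Hence a notice of more than $K\sqrt{T\log T}$ periods already gives uniform loss.

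## A OMITTED PROOFS

### A.1 Preliminaries

**Proof of Proposition 1.** (i) Let $a$ be the largest absolute entry of $A$, and let $d>0$ be the smallest row sum of $D$. If $z$ is feasible for $x$, then adding $(a/d)|x-x'|_1$ to each of its entries makes it feasible for $x'$. So $\lambda=|c_1|_\infty+|c_2|_1\,a/d$ works.

(ii) With slack variables $s$, minimizing $f_q$ is a linear program
$$\min\{c\cdot w:\ Gw=(q,B),\ w=(x,z,s)\ge0\},$$
where $G$ does not depend on $q$. It is feasible and bounded. Let $w(q)$ be the unique feasible point that lexicographically minimizes $(c\cdot w,w_1,w_2,\dots)$, and let $\pi(q)$ be its $x$-part. Since $f_{hq}(hx)=hf_q(x)$, the point $h\pi(q)$ minimizes $f_{hq}$.

Let $I$ be the support of $w(q)$. We claim that *if $u$ is feasible for $q'$ and vanishes outside $I$, then $u=w(q')$.* Otherwise, for small $\eta>0$, the point $w(q)+\eta\,(w(q')-u)$ would be feasible for $q$ and would precede $w(q)$ in the lexicographic order.

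Taking $q'=q$ shows that the columns $G_I$ are linearly independent, since a dependence would give a second feasible point supported in $I$. Fix a left inverse $L_I$ of $G_I$. Let $P_I$ be the set of distributions $q'$ for which $(q',B)$ lies in the cone generated by $G_I$. This set is closed and convex, and contains $q$. By the claim, for $q'\in P_I$ the vector $w(q')$ equals $L_I(q',B)$ on $I$ and vanishes elsewhere.

Finitely many sets $P_I$ thus cover all distributions. Any segment between two distributions splits into finitely many subsegments, each inside one $P_I$. Summing along them proves (ii) with $\delta=\max_I\|L_I\|_{\infty\to\infty}$. □

*Agreement with the original constants.* Theorem 2.1 holds for any $\lambda,\delta$ that satisfy Proposition 1. Banerjee and Freund's $\lambda$ is a Lipschitz constant of $f_N$, so it satisfies (i). Their $\delta$ is a constant, valid for all cost vectors, such that each minimizer for $N$ is within $\delta|N-N'|_\infty$ in sup norm of some minimizer for $N'$ whenever $|N|_1=|N'|_1$.

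Any such $\delta$ satisfies (ii), by the perturbation they suggest for breaking ties. Fix $q,q'$ and add $(\eta,\eta^2,\dots,\eta^{k\ell})$ to $c_1$. The two programs have finitely many vertices and bounded $x$-parts. So for small $\eta>0$, the unique minimizers of the perturbed $f_q$ and $f_{q'}$ are $\pi(q)$ and $\pi(q')$. It follows that $|\pi(q)-\pi(q')|_\infty\le\delta|q-q'|_\infty$.

### A.2 Proof of Lemma 3.1

Write $m=m_t$.

*The chosen deficit is large.* Type $\theta$ arrived $tq^t_\theta-1$ times before period $t$, so its $\ell$ deficits sum to $(H_t-t)q^t_\theta+1$. Since $g$ is nondecreasing and $g(m)\le m$, and since $t$ is typical,
$$H_t-t=\min\{T-t,\ g(t)\}\ge g(m)\qquad\text{and}\qquad q^t_\theta\ge\beta-\gamma=4\ell\delta\gamma.$$
The largest deficit is at least the average, so
$$H_t\pi_{\theta j}(q^t)-x_{\theta j}(t-1)\ \ge\ 4\delta\gamma\,g(m).\tag{3}$$

*The target is not far above $x^*$.* We have $q^t-q^T=\frac{T-t}{T}(q^t-r^t)$. Also, $H_t\le\min\{2t,T\}$ gives $H_t\frac{T-t}{T}\le2m$. Since $t$ is typical,
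$$H_t\,|q^t-q^T|_\infty\le2m\,|q^t-r^t|_\infty\le4\gamma\,g(m).$$
Using Proposition 1(ii), and then $H_t\le T$ and $\pi\ge0$, we obtain
$$H_t\pi_{\theta j}(q^t)\ \le\ H_t\pi_{\theta j}(q^T)+4\delta\gamma\,g(m)\ \le\ x^*_{\theta j}+4\delta\gamma\,g(m).\tag{4}$$

Together, (3) and (4) give $x_{\theta j}(t-1)\le x^*_{\theta j}$. □
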